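# A Short Proof of Identifiability for Relaxed Drift Diffusion on a Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

Directional trends in the evolution of a continuous trait can be described by Brownian diffusion with drift along a phylogenetic tree. The traits at the tips cannot determine a separate drift rate for every branch, so the relaxed drift model of Gill et al. (2015) requires each rate to be passed on to at least one child branch. Its authors prove identifiability by extracting a square linear system and showing, by induction on a depth assigned to each rate, that its equations are independent. Here, we prove the same result with a single equation. If two sets of rates differ, we take a disagreement closest to the root and follow it to a tip, where the expected traits must differ. The argument covers multivariate traits and arbitrary sampling times, and it relies on no earlier result.

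## 1 Introduction

Diffusion processes on phylogenies connect measurements on sampled organisms to their shared ancestry. Brownian diffusion is a standard model for both phenotypes (Felsenstein 1985) and geographic locations (Lemey et al. 2010). When its parameters vary across the tree, different evolutionary histories can produce the same distribution of observed traits, and one must ask which parameters that distribution determines.

This question has received particular attention for shifts in a trait mean or a selective optimum. Ho and Ané (2014) describe failures of identifiability in Ornstein-Uhlenbeck models. Bastide et al. (2017) study shifts on ultrametric trees, in which all tips are equally far from the root. Assuming no convergent evolution, they show that $K$ shifts are parsimonious exactly when they divide the tips into $K+1$ groups, and they relate parsimony to linear independence of columns of a tree incidence matrix. On an ultrametric tree, a change of drift moves all descendant tips equally and so acts as a shift in the mean. This reduction fails when tips are sampled at different times, as is common for viruses.

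Gill et al. (2015) treat changes of drift with arbitrary sampling times. They introduce the relaxed drift model and establish its identifiability in the Claim of their Appendix. (The work was published as Gill et al. (2017); our comparisons refer to the 2015 version.) Their proof defines the rate that dominates a path, the initial branches of a rate, and the depths of branches and rates. It selects for each rate a path through an initial branch of maximal depth, forms the corresponding square system, and eliminates the coefficients of a putative dependence in order of increasing depth. We know of no simpler earlier proof in this generality.

We give a direct proof that needs none of these constructions. It keeps one observation of Gill et al. (2015), immediate from the model, that every rate survives to a tip. It combines this with the familiar device of examining the first place where two solutions disagree. Section 2 sets out the model, Section 3 illustrates the argument and the need for its hypotheses, and the Appendix contains the formal statement and proof.

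## 2 Methods

Let $\tau$ be a rooted bifurcating tree with tips $1,\dots,N$, where $N\ge2$, and internal nodes $N+1,\dots,2N-1$, the last of which is the root. For $j\le 2N-2$, branch $j$ joins node $j$ to its parent $pa(j)$ and has length $t_j>0$. Each node $j$ carries a trait $\mathbf Y_j\in\mathbb R^M$, and only the traits at the tips are observed.

### 2.1 Drift

Given a drift rate $\boldsymbol\mu_j\in\mathbb R^M$ on each branch and a precision matrix $\mathbf P$, traits evolve with independent increments according to

$$
\mathbf Y_j\mid \mathbf Y_{pa(j)}\sim N\left(\mathbf Y_{pa(j)}+t_j\boldsymbol\mu_j,\; t_j\mathbf P^{-1}\right).
$$

As in the identifiability analysis of Gill et al. (2015), we condition on the root trait $\mathbf Y_{2N-1}=\mathbf y$. Write $\mathrm{path}(i)$ for the set of branches between the root and tip $i$. Adding the expected increments gives

$$
\mathrm E_{\boldsymbol\mu}(\mathbf Y_i)=\mathbf y+\sum_{j\in \mathrm{path}(i)}t_j\boldsymbol\mu_j . \tag{1}
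$$

This is the only property of the diffusion that the proof uses.

### 2.2 Identifiability and Relaxed Drift

The relaxed drift model places an initial rate $\boldsymbol\mu_{2N-1}=\boldsymbol\mu_{\mathrm{MRCA}}$ at the root. At each internal node, one or both child branches inherit the incoming rate, and a child that does not inherit has a free rate. We call the record of which branches inherit a *configuration*. Gill et al. (2015) encode it by a vector $\boldsymbol\delta$ of ternary indicators.

Their identifiability result says that, for a given tree, root trait and configuration, the distribution of the observed traits determines all drift rates. The configuration is fixed in their proof through the assignment of branches to the unknowns of the linear system. We prove this same statement in the Appendix.

## 3 A Tree with Three Tips

Take $M=1$ and root trait $0$. Let the root have children 3 and 4, let node 4 have children 1 and 2, and set $t_1=t_2=t_4=1$ and $t_3=2$. By (1), the expected tip traits are

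$$
(\mu_4+\mu_1,\;\; \mu_4+\mu_2,\;\; 2\mu_3).
$$

Suppose branches 1 and 3 inherit. A change in $\mu_4$ can be hidden at tip 2 by adjusting the free rate $\mu_2$. It cannot be hidden at tip 1, whose mean is $2\mu_4$. The general proof finds such a tip in any tree.

The same tree shows that the configuration must be held fixed. With $\mu_{\mathrm{MRCA}}=0$, the rates $(\mu_1,\mu_2,\mu_3,\mu_4)=(1,3,0,1)$ are allowed when branches 1 and 3 inherit, and the rates $(0,2,0,2)$ are allowed when branches 2 and 3 inherit. Both have two rate changes and give tip means $(2,4,0)$. The covariance does not depend on the drift, so the two distributions coincide.

The root trait must also be held fixed. Adding $c$ to every rate and subtracting $2c$ from the root trait leaves the distribution unchanged. Both effects have counterparts in the shift models of Ho and Ané (2014) and Bastide et al. (2017).

## 4 Discussion

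Our proof and that of Gill et al. (2015) rest on the same triangular structure: a tip mean involves only the rate that reaches the tip and rates ancestral to it. The earlier proof works from the tips upward and shows that certain equations are independent. It must therefore select those equations, order them, and match their number to the number of unknowns. We work from the root downward and compare two solutions directly, as in forward substitution. The tree itself supplies the order, any chain of inheriting branches will do, and rates shared between distant branches need no special care.

The direct argument also shows that the inheritance rule can be weakened. In their study of HIV-1 resistance to the antibody VRC01, Gill et al. (2015) fit a follow-up model in which two sister tip branches both receive new rates. That model lies outside their Claim, but the remark at the end of the Appendix shows that it too is identifiable.

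## Appendix

## A Identifiability

**Definition:** A *configuration* marks at least one child branch of every internal node, including the root, as *inheriting*. A vector of rates $\boldsymbol\mu=(\boldsymbol\mu_1,\dots,\boldsymbol\mu_{2N-1})$ is *permissible* if $\boldsymbol\mu_j=\boldsymbol\mu_{pa(j)}$ for every inheriting branch $j$.

**Claim:** Fix the tree, the root trait and a configuration. Distinct permissible vectors $\boldsymbol\mu$ and $\boldsymbol\mu'$ give different expected traits at some tip, and hence different distributions of the observed traits.

**Proof:** Since the root passes its rate to a child branch, $\boldsymbol\mu$ and $\boldsymbol\mu'$ differ on some branch. Let $b$ be such a branch closest to the root. Starting with $b$, follow inheriting child branches until reaching a tip $i$, and let $L>0$ be the total length of this chain, including $b$.

On $\mathrm{path}(i)$, the difference $\boldsymbol\mu_j-\boldsymbol\mu'_j$ is zero above $b$, by the choice of $b$. From $b$ onward it equals $\boldsymbol\mu_b-\boldsymbol\mu'_b$, by inheritance. Thus (1) gives

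$$
\mathrm E_{\boldsymbol\mu}(\mathbf Y_i)-\mathrm E_{\boldsymbol\mu'}(\mathbf Y_i)=L\,(\boldsymbol\mu_b-\boldsymbol\mu'_b)\neq\mathbf 0. \qquad\blacksquare \tag{2}
$$

The Claim includes the variants considered by Gill et al. (2015). Giving one rate several initial branches, or setting $\boldsymbol\mu_{\mathrm{MRCA}}=\mathbf 0$, only restricts the set of permissible vectors. If each trait coordinate has its own configuration, the Claim applies to each coordinate separately. If the root trait is drawn from a prior with a fixed mean, (1) holds with that mean in place of $\mathbf y$.

**Remark:** Suppose we allow nodes at which neither child inherits. We require only that a chain of inheriting branches lead down to a tip from the root, and from the lower end of each non-inheriting internal branch. The Claim still holds.

To see this, regard $\boldsymbol\mu_{\mathrm{MRCA}}$ as the rate of an added branch of length zero above the root, and choose a topmost branch $b$ on which the two vectors differ. Then $b$ is not inheriting, since otherwise they would also differ on its parent. Hence $b$ ends at a tip or has a chain of inheriting branches leading to one. In either case the path from $b$ to that tip contains a branch of $\tau$, so $L>0$ and (2) applies. When two sister tip branches have free rates, all other branches inherit and $N\ge3$, the requirement is met by the path from the root to any third tip.
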